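# THE STRONGEST LOW-POWER NOISE ATTACK ON WEAK SPREAD SPECTRUM WATERMARKS IN GENERALIZED GAUSSIAN HOSTS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

The robustness of a watermark is usually tested with Gaussian noise. Zhong observed numerically that in generalized Gaussian hosts other noises of the same power do more harm to additive spread spectrum (ASS), whereas multiplicative spread spectrum (MSS) seemed indifferent to the type of noise. We ask which noise is the strongest.

We consider i.i.d. hosts, i.i.d. additive noise independent of the host, and a vanishingly weak watermark. The strongest attack is then the one that minimizes a Fisher information. We determine it for both schemes and every shape parameter $c>0$, in the limit of small noise power $\sigma^2$. For ASS with $c<2$, the normalized noise has density proportional to $(R^2-z^2)^{1-c}$ on an interval $(-R,R)$. This is the semicircle law at $c=1/2$, the uniform law at $c=1$ and the arcsine law at $c=3/2$. For MSS the exponent is $-c$ when $c<1$, and the noise is binary at $c=1$. For ASS with $c>2$ and MSS with $c>1$, the strongest attack consists of rare impulses, and it removes unboundedly many times more information than Gaussian noise does.

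We also give explicit asymptotically minimax detectors. For ASS in a Laplacian host, we solve the problem exactly at every noise power.

# Chapter 1 Introduction

## 1.1 Background

The transform coefficients of natural images are commonly modeled by a Generalized Gaussian Distribution (GGD) with shape parameter $c$. A detector matched to this distribution does better than a linear correlator. An attacker who adds noise can therefore aim at the features of the distribution that the detector exploits.

Zhong [1, Sections 3.2.6 and 3.5] compared several GGD noises of equal power. The performance of ASS kept falling as the shape parameter of the noise rose past the Gaussian value, while that of MSS hardly moved. His comparison covers one family of noises, and it does not identify a strongest attack.

## 1.2 A survey of the literature

### 1.2.1 Worst-case attacks

Games between embedder and attacker have been solved for Gaussian hosts [2, 3]. Vila-Forcén et al. [4] studied the worst additive noise against quantization schemes, which reject the host. Shamai and Verdú [5] found the worst power-constrained noise for binary signaling when the adversary controls all of the noise. In our problem most of the interference is a non-Gaussian host that the adversary cannot choose.

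### 1.2.2 Least favorable distributions

Minimizing Fisher information, and certifying the minimum by a test function, go back to Huber [6]. Parabolic cylinder functions arise there under variance constraints [7]. Bickel and Collins [8] studied the minimization over mixtures.

The closest problem we know is that of Ernst, Kagan and Rogers [9]. They seek the independent noise of given variance that maximizes the error in predicting $X$ from its noisy version. Our attacker maximizes the error in predicting the *score* of $X$. The two problems agree when the score is linear, which here means ASS in a Gaussian host. Our impulsive attack resembles the sparse least favorable priors of Donoho and Johnstone [10].

### 1.2.3 Riesz energies

It is familiar from estimation theory that a cusp in a density gives rise to kernels $|u|^\alpha$ [11]. Symmetric beta laws are the known extremizers of the corresponding energies under quadratic confinement. This is due to Caffarelli and Vázquez, Carrillo and Shu, and Frank [12], with the binary endpoint due to Davies, Lim and McCann. See Frank and Matzke [13], from whom we take one integral identity.

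Our contribution is to show that these energies govern the attack problem, even against noises that have only two moments and whose shape varies with their power. To our knowledge, the strongest noise had not been identified for any non-Gaussian GGD host.

## 1.3 The task of this work

Table 1.1 summarizes our answer. Only its Gaussian entry is classical.

Table 1.1. Strongest independent additive noise against a weak watermark, as the noise power $\sigma^2$ tends to zero. Densities are those of the noise divided by $\sigma$.

| Scheme | Host | Strongest noise |
|---|---|---|
| ASS | $0<c<2$ | density $\propto(5-2c-z^2)_+^{1-c}$ |
| ASS | $c=2$ | Gaussian |
| ASS | $c>2$ | rare impulses |
| MSS | $0<c<1$ | density $\propto(3-2c-z^2)_+^{-c}$ |
| MSS | $c=1$ | $\pm\sigma$ with equal probabilities |
| MSS | $c>1$ | rare impulses |

Chapter 2 sets up the problem. Chapter 3 treats the beta and binary entries, and Chapter 4 the impulsive ones. Chapter 5 removes the restriction to small power for ASS in Laplacian hosts. Chapter 6 concludes, and Appendix A proves the technical lemmas.

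# Chapter 2 Problem Formulation

## 2.1 Hosts, embedding rules and attacks

After a change of units, the host samples are i.i.d. copies of a variable $X$ with density

$$f(x)=Ae^{-|x|^c},\qquad A=\frac{c}{2\Gamma(1/c)}. \tag{2.1}$$

Let $w_i=\pm1$ be the watermark, $b=\pm1$ the hidden bit and $a$ the embedding strength. In watermark verification $b=1$. The received data are

$$Y_i=X_i+baw_i+V_i\quad\text{(ASS)},\qquad Y_i=X_i(1+baw_i)+V_i\quad\text{(MSS)}.$$

The $V_i$ are i.i.d. copies of $V$, independent of the host and the bit. We call $V$ *admissible* if $EV^2\le\sigma^2$. No symmetry or smoothness is assumed.

We treat the schemes together by putting

$$\begin{aligned}&\text{ASS:}&& g(x)=c\,\mathrm{sgn}(x)|x|^{c-1},&&\theta=c,&&s=-1;\\&\text{MSS:}&& g(x)=c|x|^{c},&&\theta=c+1,&&s=+1.\end{aligned} \tag{2.2}$$

Thus $g(x)=cx^{\theta-1}$ for $x>0$, and $g(-x)=s\,g(x)$. The mean $\bar g=Eg(X)$ is $0$ for ASS and $1$ for MSS, and $g-\bar g$ is the score for the embedding strength. The letter $C$ denotes constants that do not depend on $\sigma$ or $V$.

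## 2.2 Strength of an attack

Put $Y=X+V$ and $r_V(Y)=E[g(X)\mid Y]$. The Fisher information that survives the attack is

$$I(V)=E\,r_V(Y)^2-\bar g^2\in[0,\infty]. \tag{2.3}$$

Suppose that $I(V)<\infty$ and that $N$ samples are marked with $a=t/\sqrt N$. By local asymptotic normality [14, 15], the error probability of the optimum decoder and the miss probability of the optimum detector satisfy

$$p_e\to Q\big(t\sqrt{I(V)}\big),\qquad p_m\to1-Q\big(Q^{-1}(p_{fa})-t\sqrt{I(V)}\big).$$

Here $Q$ is the Gaussian tail function and $p_{fa}$ the false alarm probability. The attacker's problem is therefore

$$I^*(\sigma)=\inf\{I(V):EV^2\le\sigma^2\}. \tag{2.4}$$

All our theorems concern (2.4). In particular, the limit $a\to0$ is taken before $\sigma\to0$.

For $\theta>1/2$ the unattacked information $I_0=\mathrm{Var}\,g(X)$ is finite, and the loss is

$$I_0-I(V)=E[g(X)-r_V(Y)]^2. \tag{2.5}$$

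For ASS the Cramér–Rao inequality gives $I(V)\ge1/\mathrm{Var}\,Y$, with equality for Gaussian $Y$. This settles ASS with $c=2$.

## 2.3 A variational identity

For a function $\varphi$ let

$$H_\varphi(v)=E\big[2g(X)\varphi(X+v)-\varphi(X+v)^2\big].$$

Suppose that $\varphi(Y)^2$ and $g(X)\varphi(Y)$ are integrable, as they will be for every $\varphi$ used below. Conditioning on $Y$ and completing the square gives

$$I(V)+\bar g^2=EH_\varphi(V)+E[r_V(Y)-\varphi(Y)]^2. \tag{2.6}$$

The *efficacy* of the statistic $\sum_i\varphi(Y_i)w_i$ is $e(\varphi,V)=\mathrm{Cov}(g(X),\varphi(Y))^2/\mathrm{Var}\,\varphi(Y)$. The inequality $x^2/y\ge2x-y$ and the Cauchy–Schwarz inequality give

$$EH_\varphi(V)-\bar g^2\le e(\varphi,V)\le I(V). \tag{2.7}$$

Hence a concave parabola lying below $H_\varphi$ limits every admissible attack. It also gives a guarantee for a detector that does not know the noise distribution.

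# Chapter 3 Bounded Attacks

## 3.1 Introduction

In this chapter we consider ASS with $0<c<2$ and MSS with $0<c\le1$. Thus $0<\theta\le2$, and $\theta=2$ occurs only for $g(x)=|x|$. Put

$$\alpha=2\theta-1,\qquad R=\sqrt{5-2\theta}.$$

For $\theta<2$, let $B$ have density proportional to $(R^2-z^2)^{1-\theta}$ on $(-R,R)$. For $\theta=2$, let $B=\pm1$ with equal probabilities. In both cases $EB=0$ and $EB^2=1$.

Define $\varphi_\sigma(y)=Eg(y-\sigma B)$. Let $\tilde\varphi_\sigma=\varphi_\sigma$ for $\theta<2$, and $\tilde\varphi_\sigma=\min(\varphi_\sigma,\sigma^{-1/2})$ for $\theta=2$. For $\theta\ne\frac12,\frac32$ put

$$\kappa=\frac{c^2\Gamma(\theta)^2}{\Gamma(2\theta)}\Big(\frac1{\cos\pi\theta}+s\Big). \tag{3.1}$$

In our range $\kappa$ is nonzero and has the sign of $\cos\pi\theta$. For $\theta>3/2$ put $J=Eg'(X)^2<\infty$.

## 3.2 The beta attack

**Theorem 3.1.** *Consider ASS with $0<c<2$ or MSS with $0<c\le1$, and let $\sigma\to0$.*

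*(a) The attack $\sigma B$ satisfies $I(\sigma B)=I^*(\sigma)+o(\sigma^\alpha)$.*

*(b) If admissible noises $V_\sigma$ satisfy $I(V_\sigma)\le I^*(\sigma)+o(\sigma^\alpha)$ along a sequence, then $V_\sigma/\sigma\to B$ in distribution along it.*

*(c) Uniformly over admissible $V$, we have $e(\tilde\varphi_\sigma,V)\ge I^*(\sigma)-o(\sigma^\alpha)$.*

*(d) For $\theta\ne\frac12,\frac32$, with $\mathcal E=4(5-2\theta)^{\theta-3/2}\Gamma(\theta)\Gamma(\frac52-\theta)/\sqrt\pi$,*

$$I^*(\sigma)=A\kappa\mathcal E\sigma^\alpha+o(\sigma^\alpha)+\begin{cases}0,&\theta<1/2,\\ I_0,&1/2<\theta<3/2,\\ I_0-J\sigma^2,&\theta>3/2.\end{cases}$$

Part (b) shows that $\sigma^\alpha$ is the right precision. For any fixed $Z$ with $EZ^2\le1$ whose law differs from that of $B$, it gives

$$\liminf_{\sigma\to0}\sigma^{-\alpha}[I(\sigma Z)-I(\sigma B)]>0.$$

Thus Gaussian noise, and every GGD noise of fixed shape, is strictly weaker than $\sigma B$ at all small powers.

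## 3.3 Four lemmas

The singularity of $g$ at the origin produces the kernel

$$k(u)=\begin{cases}\kappa|u|^\alpha,&\theta\ne\frac12,\frac32,\\-2c^2\ln|u|,&\theta=\frac12,\\ \frac{c^2}{4}u^2\ln|u|,&\theta=\frac32.\end{cases}$$

Let $U(z)=Ek(z-B)$ and $H=H_{\varphi_\sigma}$. We also write

$$\rho=|z|+R,\qquad\omega(\rho)=\rho^2\int_1^{2\rho}x^{\alpha-3}dx.$$

Then $\omega(\rho)$ is comparable to $\rho^2$, $\rho^2\ln2\rho$ or $\rho^\alpha$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. The following lemmas are proved in Appendix A.

**Lemma 3.1.** *There is a number $\gamma$, negative if $\theta<3/2$, such that*

$$D(z)=2[U(z)-U(0)-\gamma z^2]$$

*vanishes on $[-R,R]$ and is nonnegative everywhere. Moreover, there are $\delta,z_0>0$ such that $D(z)\ge\delta\omega(\rho)$ for $|z|\ge z_0$.*

**Lemma 3.2.** *There are numbers $\Lambda_\sigma$ and a nondecreasing function $\varepsilon$ with $\varepsilon(0+)=0$ such that, for all $z$,*

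$$\Big|\sigma^{-\alpha}\big[H(\sigma z)-H(0)+\Lambda_\sigma\sigma^2z^2\big]-AD(z)\Big|\le\varepsilon(\sigma\rho)\,\omega(\rho). \tag{3.2}$$

*As $\sigma\to0$, we have $\Lambda_\sigma\to\infty$ if $\theta=3/2$, and otherwise*

$$\Lambda_\sigma=-(2A\gamma+o(1))\sigma^{\alpha-2}+\begin{cases}0,&\theta<3/2,\\J,&\theta>3/2.\end{cases} \tag{3.3}$$

**Lemma 3.3.** *For $V=\sigma B$, we have $E[r_V(Y)-\varphi_\sigma(Y)]^2=o(\sigma^\alpha)$.*

**Lemma 3.4.** *For $\theta\ne\frac12,\frac32$,*

$$H(0)=A[2U(0)-EU(B)]\sigma^\alpha+o(\sigma^\alpha)+\begin{cases}0,&\theta<1/2,\\Eg(X)^2,&\theta>1/2.\end{cases}$$

## 3.4 Proof of Theorem 3.1

### 3.4.1 A parabola below the test function

Let $\tilde H=H_{\tilde\varphi_\sigma}$. We claim that, uniformly in $v\in\mathbb R$,

$$\tilde H(v)\ge H(0)-\Lambda_\sigma v^2-o(\sigma^\alpha). \tag{3.4}$$

Choose $v_0>0$ with $\varepsilon(2v_0)\le A\delta$, and let $\sigma R\le v_0$. Write $v=\sigma z$. By Lemmas 3.1 and 3.2, the quantity $H(v)-H(0)+\Lambda_\sigma v^2$ is at least $-o(\sigma^\alpha)$ for $|z|\le z_0$. It is nonnegative for $z_0\le|z|\le v_0/\sigma$. It remains to treat $|v|\ge v_0$, and the clipping when $\theta=2$.

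*1) Case $\theta\le1$.* Here $B$ has a bounded density, so $|\varphi_\sigma|\le C\sigma^{\theta-1}$. Since $E|g(X)|<\infty$, we get $|H|\le C\sigma^{\alpha-1}=o(\Lambda_\sigma)$. Thus (3.4) holds for $|v|\ge v_0$.

*2) Case $1<\theta\le3/2$.* Here $|H(v)|\le C(1+v^2)$ and $\Lambda_\sigma\to\infty$, with the same conclusion.

In the remaining cases $g$ is Hölder continuous of order $\theta-1$. Since $H(v)=Eg(X)^2-E[\varphi_\sigma(X+v)-g(X)]^2$, we have

$$H(0)-H(v)\le\big(\|g(X+v)-g(X)\|_2+C\sigma^{\theta-1}\big)^2. \tag{3.5}$$

*3) Case $3/2<\theta<2$.* Both $f$ and $g'^2$ are even and strictly decreasing in $|x|$. Hence $Eg'(X+t)^2<J$ for $t\ne0$, and for $v\neq0$

$$v^{-2}\|g(X+v)-g(X)\|_2^2\le\int_0^1Eg'(X+tv)^2dt<J.$$

The left side is continuous and tends to zero at infinity, so its supremum over $|v|\ge v_0$ is less than $J$. As $\Lambda_\sigma\to J$, (3.5) gives (3.4).

*4) Case $\theta=2$.* Here $\Lambda_\sigma=1+O(\sigma)$. For $|v|\ge v_0$ and some $\delta'>0$,

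$$v^2-E(|X+v|-|X|)^2=2E\big[|X|(|v|-|X|)_+\big]\ge\delta'|v|.$$

Put $T=\sigma^{-1/2}$. Then (3.5) gives $H(v)\ge H(0)-\Lambda_\sigma v^2$ for $v_0\le|v|\le2T$ and small $\sigma$.

Clipping at $T$ cannot increase the error in predicting $|X|$ when $|X|\le T$. Hence $\tilde H\ge H-E[X^2;|X|>T]=H-o(\sigma^3)$, which proves (3.4) for $|v|\le2T$. For $|v|>2T$ we have $H(0)-\tilde H(v)\le T^2+EX^2\le\Lambda_\sigma v^2$. This completes the proof of (3.4).

### 3.4.2 Optimality and performance

For small $\sigma$ we have $\Lambda_\sigma>0$. Put $L_\sigma=H(0)-\Lambda_\sigma\sigma^2-\bar g^2$. By (2.6) and (3.4), uniformly over admissible $V$,

$$I(V)\ge L_\sigma+E[r_V(Y)-\tilde\varphi_\sigma(Y)]^2-o(\sigma^\alpha). \tag{3.6}$$

On the other hand, $D(B)=0$ and $EB^2=1$. So (2.6), (3.2) and Lemma 3.3 give $I(\sigma B)=L_\sigma+o(\sigma^\alpha)$. This proves (a) and shows that $I^*(\sigma)=L_\sigma+o(\sigma^\alpha)$. Part (c) follows from (2.7) and (3.4).

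For (d), note that $EU(B)=U(0)+\gamma$. By (3.3) and Lemma 3.4, the coefficient of $\sigma^\alpha$ in $L_\sigma$ is

$$A[2U(0)-EU(B)+2\gamma]=A\,EU(B).$$

Formula (A.1) below gives $EU(B)=\kappa\mathcal E$, because $1+\alpha/R^2=4/R^2$.

### 3.4.3 Uniqueness of the limiting shape

Let $V_\sigma$ be as in (b), and put $Z_\sigma=V_\sigma/\sigma$. Since $EZ_\sigma^2\le1$, it suffices to identify an arbitrary subsequential limit $Z$. By (3.6),

$$E[r_{V_\sigma}(Y)-\tilde\varphi_\sigma(Y)]^2=o(\sigma^\alpha).$$

Fix $\chi\in C_c^\infty(\mathbb R)$. The density of $Y$ is at most $A$, so $E\chi(Y/\sigma)^2\le C\sigma$. For small $\sigma$, we have $\tilde\varphi_\sigma(y)=\varphi_\sigma(y)$ wherever $\chi(y/\sigma)\ne0$. The Cauchy–Schwarz inequality thus gives

$$E\big[(g(X)-\varphi_\sigma(Y))\chi(Y/\sigma)\big]=o(\sigma^{(\alpha+1)/2})=o(\sigma^\theta).$$

The left side equals $\sigma^\theta Eh_\sigma(Z_\sigma)$, where

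$$h_\sigma(z)=\int f(\sigma(y-z))\,[g(y-z)-Eg(y-B)]\,\chi(y)\,dy.$$

These functions converge locally uniformly to the same integral with $f$ replaced by $A$. Also $|h_\sigma(z)|\le C(1+|z|)$, so $h_\sigma(Z_\sigma)$ is uniformly integrable. Therefore

$$E\int g(y-Z)\chi(y)dy=E\int g(y-B)\chi(y)dy.$$

By density, this holds for every Schwartz function $\chi$.

Away from the origin, the Fourier transform of $g$ is smooth. Its modulus is $2c\Gamma(\theta)|\xi|^{-\theta}$, multiplied by $\sin(\pi\theta/2)$ for ASS and by $|\cos(\pi\theta/2)|$ for MSS. Neither factor vanishes in our range. Taking $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, we see that $Z$ and $B$ have the same characteristic function. This proves (b). ∎

## 3.5 Discussions

The mechanism is easiest to see for ASS with $c=1$, where $g=\mathrm{sgn}$. Put $q_\pm(y)=E[f(y-V);\pm(y-V)>0]$. Then (2.5) reads

$$1-I(V)=\int\frac{4q_+q_-}{q_++q_-}dy.$$

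The integrand is at most $2P(V<y)P(V>y)$ almost everywhere. For $V=\sigma Z$, dominated convergence gives $1-I(V)\sim\sigma E|Z-Z'|$, where $Z'$ is an independent copy of $Z$.

The attacker thus maximizes the mean distance between two noise samples. Uniform noise gives $2/\sqrt3$ and Gaussian noise gives $2/\sqrt\pi$. Since GGD noise tends to uniform noise as its shape parameter grows, this accounts for the trend seen in [1] in this case. It also shows that here the strongest low-power attack removes only about 2.3% more information than Gaussian noise.

# Chapter 4 Impulsive Attacks

## 4.1 Introduction

We now consider ASS with $c>2$ and MSS with $c>1$, so that $\theta>2$. The score grows faster than linearly, and large displacements do more harm per unit of power. However, an impulse that is too large is recognized as noise. The critical amplitude is

$$\tau=(\ln\sigma^{-2})^{1/c}.$$

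## 4.2 Performance of the impulsive attack

**Theorem 4.1.** *Consider ASS with $c>2$ or MSS with $c>1$, and let $\sigma\to0$. Then*

$$I_0-I^*(\sigma)\sim c^2\sigma^2\tau^{2\theta-4}. \tag{4.1}$$

*This loss is asymptotically attained by the noise that equals $\pm v$ with probability $\sigma^2/(2v^2)$ each and is zero otherwise, where $v=\tau-\sqrt\tau$.*

*Any admissible noises $V_\sigma$ that asymptotically attain this loss satisfy, for every $\eta>0$,*

$$E\big[V_\sigma^2;\ \big||V_\sigma|-\tau\big|>\eta\tau\big]=o(\sigma^2). \tag{4.2}$$

Proof: We first evaluate the three-point noise. Fix $M$, and put $p=\sigma^2/v^2$. Since $c>1$, for $|y-v|\le M$ and small $\sigma$ we have

$$y^c\le\tau^c-\tau^{c-1}(\sqrt\tau-M).$$

Thus $f(y)/\sigma^2\to\infty$ uniformly on this interval, and

$$P(V\ne0\mid Y=y)\le\frac{pA}{(1-p)f(y)}\to0.$$

All possible values of $|g(X)|$ given $Y=y$ are at most $g(2v+M)\le Cg(v)$. Hence $r_V(y)=(1+o(1))g(v)$, and similarly near $-v$. Restricting (2.5) to the event $\{V\ne0,\ |X|\le M\}$ yields

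$$I_0-I(V)\ge(1-o(1))\,p\,g(v)^2P(|X|\le M).$$

Since $p\,g(v)^2\sim c^2\sigma^2\tau^{2\theta-4}$ and $M$ is arbitrary, the lower bound in (4.1) follows.

For the upper bound put $T=\tau+\sqrt\tau$. Let $\varphi(y)=g(\bar y)$, where $\bar y$ is $y$ clipped to $[-T,T]$. Since $T^c\ge\tau^c+\tau^{c-1/2}$, we have $\|g(X)-\varphi(X)\|_2=o(\sigma)$. For all real $x,u$ and every $\eta>0$,

$$|\varphi(x+u)-\varphi(x)|\le c(\theta-1)\int_0^{|u|}(|x|+t)^{\theta-2}dt\le c|u|\big[(1+\eta)|u|^{\theta-2}+C_\eta|x|^{\theta-2}\big].$$

We use this for $|u|\le T$, and the bound $cT^{\theta-1}+|g(x)|$ for $|u|>T$. With $m(t)=\min(t^{\theta-2},1/t)$, we obtain uniformly in $u$

$$\|\varphi(X+u)-\varphi(X)\|_2\le c|u|T^{\theta-2}\big[m(|u|/T)+o(1)\big].$$

Consequently, uniformly over admissible $V$,

$$I_0-I(V)\le E[g(X)-\varphi(Y)]^2\le c^2T^{2\theta-4}\big(E[V^2m(|V|/T)^2]+o(\sigma^2)\big). \tag{4.3}$$

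Now $T\sim\tau$ and $m\le1$, and $m$ stays away from $1$ outside any neighborhood of $t=1$. This proves (4.1) and (4.2). ∎

## 4.3 Discussions

By (2.7) and (4.3), the clipped score loses at most $(1+o(1))$ times the amount (4.1) under every admissible attack. It is therefore asymptotically minimax.

Gaussian noise causes a loss of at most $E[g(X+V)-g(X)]^2=O(\sigma^2)$. The ratio of (4.1) to the Gaussian loss thus tends to infinity. In particular, MSS is sensitive to the type of noise even in a Gaussian host. The ratio grows slowly, and by (4.2) no noise of fixed shape attains (4.1). There is therefore no conflict with the comparisons in [1].

# Chapter 5 Attacks of Arbitrary Power in Laplacian Hosts

## 5.1 Introduction

In this chapter we consider ASS with $c=1$, so $f(x)=e^{-|x|}/2$. This density is the Green function of $1-d^2/dy^2$. A noise density $p$ can therefore be recovered from $q=f*p$ as $p=q-q''$.

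For $L,\lambda>0$ put $W(y)=\lambda(L^2+2L+2-y^2)$, and consider

$$2\varphi'=\varphi^2-1+W,\qquad\varphi(0)=0. \tag{5.1}$$

The substitution $\varphi=-2u'/u$ turns (5.1) into the parabolic cylinder equation.

## 5.2 The exact solution

**Theorem 5.1.** *Consider ASS with $c=1$. For each $L>0$ there is a unique $\lambda>0$ for which the solution of (5.1) exists on $[-L,L]$ and satisfies $\varphi(L)=1$. Extend $\varphi$ by $\mathrm{sgn}(y)$ outside this interval, and let $q$ be the probability density proportional to $\exp(-\int_0^y\varphi)$. Then*

$$p(v)=\tfrac12q(v)\,[1-\varphi(v)^2+W(v)],\qquad|v|<L, \tag{5.2}$$

*is a probability density. If $\sigma^2$ is its second moment, it is the unique minimizer in (2.4), and*

$$I^*(\sigma)=\lambda(L^2+2L-\sigma^2)-1.$$

*Moreover, $e(\varphi,V)\ge I^*(\sigma)$ for all admissible $V$. Every $\sigma>0$ arises from exactly one $L$.*

Proof: *1) The parameter $\lambda$.* Since $W>0$ on $[0,L]$, the solution can meet $\pm1$ there only with positive slope. In particular it stays above $-1$.

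For small $\lambda$ it is close to $-\tanh(y/2)$, and so stays below $1$ on $[0,L]$. For large $\lambda$ it reaches $1$ before $L$, because $2\varphi'\ge2\lambda-1$. Both conditions are open in $\lambda$, so for some $\lambda$ the solution first reaches $1$ at $L$.

The linearized equation gives $\partial\varphi(L)/\partial\lambda>0$. Hence this $\lambda$ is unique and depends continuously on $L$. The solution is odd, and $|\varphi|<1$ on $(-L,L)$.

*2) The noise.* The function $q$ is $C^1$, and $q-q''=q(1-\varphi^2+\varphi')$. By (5.1), this equals the positive function (5.2) on $(-L,L)$, and it vanishes outside. Its integral is $1$. Thus $q=f*p$, and for this noise $r_V=-q'/q=\varphi$.

*3) Optimality.* Integration by parts gives $H_\varphi=f*h$, where

$$h=2\varphi'-\varphi^2=-1+W\mathbf 1_{(-L,L)}.$$

So $H_\varphi$ is the unique bounded $C^1$ solution of $H_\varphi-H_\varphi''=h$, namely

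$$H_\varphi(v)=\begin{cases}\lambda(L^2+2L-v^2)-1,&|v|\le L,\\2\lambda Le^{L-|v|}-1,&|v|>L.\end{cases}$$

The exponential pieces are convex and tangent to the concave parabola, so they lie above it. Hence $EH_\varphi(V)\ge\lambda(L^2+2L-\sigma^2)-1$ for all admissible $V$, with equality for (5.2).

The value of $I^*$ and the bound on the efficacy now follow from (2.6) and (2.7). Any minimizer must have $r_V=\varphi$. This determines the density of $Y$, and hence the law of $V$.

*4) The range of $\sigma$.* The function $L\mapsto\sigma$ is continuous, and $\sigma\le L$. Put $\mu=W(0)-1=\max h$. By the Cramér–Rao inequality,

$$\frac1{2+\sigma^2}\le I^*(\sigma)=Eh(Y)\le\mu.$$

We have $2\varphi'\ge\mu-\lambda y^2$ and $\lambda\le(1+\mu)/L^2$. Thus $\varphi'\ge\mu/4$ for $0\le y\le L\sqrt{\mu/(2+2\mu)}$. Since $\varphi\le1$, this forces $\mu\to0$ as $L\to\infty$, and therefore $\sigma\to\infty$.

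So every $\sigma$ occurs. It determines $L$, which is the edge of the support of the unique minimizer. ∎

# Chapter 6 Conclusions and Future Work

## 6.1 Conclusions

For weak spread spectrum watermarks in i.i.d. GGD hosts under independent i.i.d. additive noise, we have obtained:

1. **The strongest attack at small noise power, for both ASS and MSS and every shape parameter.** It changes from a beta law to rare impulses at $c=2$ for ASS and at $c=1$ for MSS.
2. **Explicit asymptotically minimax detectors**, which need the power of the noise but not its distribution.
3. **An exact saddle point at every noise power** for ASS in Laplacian hosts.

## 6.2 Future work

Theorems 3.1 and 4.1 do not say how small $\sigma$ must be in practice. At a fixed power, the problem is solved here only for ASS with $c=1$, besides the classical case $c=2$. Watermarks comparable in strength to the noise also remain to be treated, as do attacks that depend on the host, such as JPEG compression.

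# Appendix A

Throughout, the assumptions are those of Chapter 3, and $\sigma\le1$.

## A.A Proof of Lemma 3.1

For $-1<\alpha<3$ and $|x|<1$, the case $d=1$ of [13, Lemma 9] states that

$$\int_{-1}^1|x-y|^\alpha(1-y^2)^{(1-\alpha)/2}dy=\Gamma\Big(\frac{3-\alpha}2\Big)\Gamma\Big(\frac{1+\alpha}2\Big)(1+\alpha x^2).$$

After normalization this becomes

$$E|z-B|^\alpha=\frac{R^\alpha\Gamma(\theta)\Gamma(\frac52-\theta)}{\sqrt\pi}\Big(1+\frac{\alpha z^2}{R^2}\Big),\qquad|z|<R. \tag{A.1}$$

For $\theta=2$, (A.1) reads $E|z-B|^3=1+3z^2$ and is immediate.

For the logarithmic kernels, pass to the limit in $(|u|^\alpha-1)/\alpha$ as $\alpha\to0$, and in $(|u|^\alpha-u^2)/(\alpha-2)$ as $\alpha\to2$. In every case $U(z)=U(0)+\gamma z^2$ on $(-R,R)$. For $\theta=1/2$ we get $\gamma=-2c^2/R^2$. For the other $\theta<3/2$, $\gamma$ has the sign of $\kappa\alpha$, which is negative.

We next show that $D\ge0$ for $z\ge R$, which suffices because $D$ is even. Let $p$ denote the density of $B$.

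*1) Case $\theta\le1$.* The function $U$ is $C^1$. This is clear for $\theta=1$. For $\theta<1$ we have $U'=k*p'$, where $p'\in L^r$ for $1/r>\theta$, and $k\in L^{r'}_{\rm loc}$ for $1/r'>(1-2\theta)_+$. Conjugate exponents can be chosen, so $U'$ is continuous.

Thus $D(R)=D'(R)=0$. Since $k''\ge0$ on $(0,\infty)$ and $\gamma<0$, we have $D''>0$ on $(R,\infty)$.

*2) Case $1<\theta<2$.* Now $U''=k''*p$ is continuous by the same argument, because $(3-2\theta)_++(\theta-1)<1$. By the sign of $\kappa$, or directly at $\theta=3/2$, $k''$ is increasing on $(0,\infty)$. So $U''(z)\ge U''(R)=2\gamma$ for $z\ge R$, and again $D\ge0$.

*3) Case $\theta=2$.* Direct calculation gives $D(z)=\frac23(|z|-1)_+^3$.

Finally, as $z\to\infty$, we have $D(z)\sim-2\gamma z^2$ for $\theta<3/2$, and $D(z)\sim2k(z)$ for $\theta\ge3/2$. This gives $D\ge\delta\omega$ for large $|z|$. ∎

## A.B The autocorrelation of the score

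**Lemma A.1.** *Let $K_T(u)=\int_{-T}^Tg(x)g(x+u)dx$. As $T\to\infty$, uniformly for bounded $u\neq0$,*

$$K_T(u)=k(u)+a_0(T)+a_2(T)u^2+o(1). \tag{A.2}$$

*Here $a_0(T)$ is a multiple of $T^\alpha$ if $\alpha\ne0$, and $a_2(T)$ is a multiple of $T^{\alpha-2}$ if $\alpha\ne2$. For $\alpha>0$, (A.2) also holds at $u=0$.*

Proof: For large $x$,

$$g(x)g(x+1)+g(-x)g(-x+1)=2c^2x^{\alpha-1}+c^2(\theta-1)(\theta-2)x^{\alpha-3}+O(x^{\alpha-5}).$$

For $\alpha\ne0,2$, integration gives, with some constant $\kappa'$,

$$K_S(1)=\kappa'+\frac{2c^2}{\alpha}S^\alpha+\frac{c^2(\theta-1)(\theta-2)}{\alpha-2}S^{\alpha-2}+O(S^{\alpha-4}).$$

When $\alpha=0$ or $2$, the corresponding quotient $S^\beta/\beta$ is replaced by $\ln S$. Since $K_T(u)=|u|^\alpha K_{T/|u|}(1)$, we obtain (A.2), including the logarithmic kernels, once we know that $\kappa'=\kappa$.

Regard $\theta$ as a free parameter, with $s$ and the factor $c$ fixed. For $0<\theta<1/2$,

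$$\frac{\kappa'}{c^2}=\frac{2\Gamma(\theta)\Gamma(1-2\theta)}{\Gamma(1-\theta)}+s\frac{\Gamma(\theta)^2}{\Gamma(2\theta)}=\frac{\kappa}{c^2},$$

by Euler's beta integral and the reflection formula. Subtracting the two leading terms under the integral over $x\ge2$ shows that $\kappa'$ is holomorphic in $0<\mathrm{Re}\,\theta<5/2$, except at $1/2$ and $3/2$. The identity therefore extends to all the required $\theta$. The case $u=0$ is a direct integration. ∎

## A.C Proof of Lemma 3.2

Let $\Psi(x)=Eg(x-B)$, so that $\varphi_\sigma(y)=\sigma^{\theta-1}\Psi(y/\sigma)$ and $|\Psi(x)|\le C(1+|x|)^{\theta-1}$. Put

$$G(x,z)=2g(x)\Psi(x+z)-\Psi(x+z)^2=g(x)^2-[\Psi(x+z)-g(x)]^2.$$

A change of variables gives

$$H(\sigma z)=\sigma^\alpha\int f(\sigma x)G(x,z)dx. \tag{A.3}$$

We remove the slowly decaying terms by defining

$$\Delta(x,z)=G(x,z)-G(x,0)+z^2g'(x)^2\mathbf 1_{|x|>1}.$$

*1) Bounds on $\Delta$.* For $|x|\ge2\rho$, Taylor's formula and $EB=0$ give $\Psi(x+z)-g(x)=zg'(x)+O(\rho^2|x|^{\theta-3})$. Hence

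$$|\Delta(x,z)|\le C\rho^3|x|^{\alpha-4},\qquad|x|\ge2\rho. \tag{A.4}$$

This is integrable for $\theta<2$. For $\theta=2$ the Taylor remainder is zero, so $\Delta=0$ in this region.

Also, $\int_{|x|\le2\rho}(|G(x,z)|+|G(x,0)|)dx$ is at most $C\rho$ for $\theta\le1$, and at most $C\rho^\alpha$ for $\theta>1$. Therefore

$$\int_{|x|\le2\rho}|\Delta(x,z)|dx\le C\omega(\rho). \tag{A.5}$$

*2) The integral of $\Delta$.* Fix $z$ and let $T\to\infty$. By Lemma A.1,

$$\int_{-T}^T2g(x)[\Psi(x+z)-\Psi(x)]dx=2[U(z)-U(0)]+2a_2(T)z^2+o(1).$$

The function $\Psi^2$ is even and equals $c^2x^{\alpha-1}+o(1)$ at $+\infty$. Thus

$$\int_{-T}^T[\Psi(x+z)^2-\Psi(x)^2]dx=\int_0^z[\Psi(T+t)^2-\Psi(T-t)^2]dt=c^2(\alpha-1)T^{\alpha-2}z^2+o(1).$$

It follows that $\int_{-T}^T\Delta\,dx=2[U(z)-U(0)]+\ell(T)z^2+o(1)$, where

$$\ell(T)=2a_2(T)-c^2(\alpha-1)T^{\alpha-2}+\int_{1<|x|<T}g'^2.$$

Since $\Delta$ is integrable, $\ell(T)$ has a finite limit $\ell$, and

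$$\int\Delta(x,z)dx=D(z)+(2\gamma+\ell)z^2. \tag{A.6}$$

For $\theta<3/2$ we have $\ell=\int_{|x|>1}g'^2$. For $\theta>3/2$ the multiples of $T^{\alpha-2}$ must cancel, leaving $\ell=-\int_{|x|<1}g'^2$.

*3) The multiplier.* Define

$$\Lambda_\sigma=\sigma^{\alpha-2}\Big[\int_{|x|>1}f(\sigma x)g'(x)^2dx-A(2\gamma+\ell)\Big].$$

The first term on the right equals $E[g'(X)^2;|X|>\sigma]$, which diverges as $\sigma\to0$ when $\theta=3/2$. For $\theta\ne3/2$, the values of $\ell$ and dominated convergence give (3.3).

By (A.3) and (A.6), the expression inside the absolute value in (3.2) equals

$$-\int[A-f(\sigma x)]\Delta(x,z)dx.$$

Now $0\le A-f(\sigma x)\le A\min(1,|\sigma x|^c)$. By (A.4) and (A.5), the absolute value is at most

$$C(\sigma\rho)^c\omega(\rho)+C\rho^\alpha\int_2^\infty\min\big(1,(\sigma\rho t)^c\big)t^{\alpha-4}dt,$$

where the second term is absent for $\theta=2$. The last integral tends to zero with $\sigma\rho$, and $\rho^\alpha\le C\omega(\rho)$. This proves (3.2). ∎

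## A.D Proof of Lemma 3.3

Fix $x$ and put $F=f(\sigma(x-B))$. The density of $Y$ at $\sigma x$ is $EF$, and

$$r_V(\sigma x)-\varphi_\sigma(\sigma x)=\sigma^{\theta-1}E\Big[\big(g(x-B)-\Psi(x)\big)\Big(\frac F{EF}-1\Big)\Big].$$

We have $E|g(x-B)-\Psi(x)|\le C(1+|x|)^{\theta-2}$.

Let $\eta$ be the oscillation of $\sigma^c|x-t|^c$ over $|t|\le R$. Then $\eta\le C\sigma^c(1+|x|)^{c-1}$, and hence $3\eta\le C+|\sigma x|^c/2$. Moreover, $|F/EF-1|\le\eta e^\eta$ and $EF\le Ae^{\eta-|\sigma x|^c}$. Therefore

$$E[r_V(Y)-\varphi_\sigma(Y)]^2\le C\sigma^\alpha\int(1+|x|)^{2\theta-6}\Big[(\sigma+|\sigma x|)^{2c}e^{-|\sigma x|^c/2}\Big]dx.$$

The bracket is uniformly bounded and tends to zero pointwise. As $2\theta-6\le-2$, dominated convergence finishes the proof. ∎

## A.E Proof of Lemma 3.4

Since $\alpha\ne0,2$, an expansion $C_0+C_1T^\alpha+C_2T^{\alpha-2}+o(1)$ determines its constant term $C_0$. By Lemma A.1, $\int_{-T}^Tg\Psi$ has such an expansion with constant term $U(0)$.

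For $y,y'\in[-R,R]$ and $u=y-y'$,

$$\int_{-T}^Tg(x-y)g(x-y')dx-K_T(u)=\int_0^y\big[g(T+t)g(T+t-u)-g(T-t)g(T-t+u)\big]dt.$$

The integrand on the right is odd under $(t,u)\mapsto(-t,-u)$. So the right side is a multiple of $T^{\alpha-2}$ plus $O(T^{\alpha-4})$. Averaging over independent copies $y=B$ and $y'=B'$, we find that $\int_{-T}^T\Psi^2$ has constant term $Ek(B-B')=EU(B)$. Thus $\int_{-T}^TG(x,0)dx$ has constant term $2U(0)-EU(B)$.

For $\theta<1/2$, the function $G(\cdot,0)$ is integrable, and its integral is this constant. For $\theta>1/2$, the function $G(\cdot,0)-g^2=-(\Psi-g)^2$ is integrable. Its integral is the same constant, because $\int_{-T}^Tg^2$ is a multiple of $T^\alpha$. Dominated convergence in (A.3) with $z=0$ now proves the lemma. ∎
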